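# Anomalous Learning Curves for Bias-Free ReLU Kernels in Low Dimension: A Rare-Pair Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves of infinitely wide networks are commonly predicted from kernel eigenvalues, using the equivalence kernel (EK), its first correction, or a self-consistent equation. We ask how far such predictions can be pushed toward a vanishing regulator $\sigma^2$. The setting is that of Cohen, Malka and Ringel: the NNGP and NTK of a depth-2 ReLU network without biases, uniform inputs on the unit sphere of $\mathbb R^d$, exact labels, and a Poisson number of samples with mean $\eta$.

First, for each fixed $d\ge2$ and each spherical harmonic that the kernel can represent, we find the learning curve up to constant factors, uniformly in $\eta\ge1$ and $0\le\sigma\le1$. Second, we show that for a linear target on the circle the NNGP error has order $\eta^{-9}+\sigma\eta^{-13/2}+\sigma^4\eta^{-2}$. The self-consistent prediction is $\eta^{-8}+\sigma^4\eta^{-2}$. The discrepancy is logarithmic for the NNGP with $d=3$ and the NTK with $d=2$, and bounded otherwise. Last, we deduce that at $\sigma=0$ no formula in the eigenvalues and target coefficients gives the right exponent for all rotation-invariant kernels on the circle. The anomaly comes from rare, nearly antipodal pairs of training points.

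## 1 Introduction

Very wide networks are tractable because their predictions reduce to Gaussian process (GP) regression, with the NNGP kernel [Cho & Saul (2009); Lee et al. (2018)] or the neural tangent kernel (NTK) [Jacot et al. (2018)]. A network trained to zero loss corresponds to a GP with no regulator, so small $\sigma^2$ is an important regime.

Cohen et al. (2019) expanded the dataset-averaged GP predictor around the EK and diagonalized the depth-2 ReLU kernels on the sphere. There, their first correction involves only eigenvalues and target coefficients. Their expansion parameter diverges as $\sigma\to0$, but self-consistent versions of the EK stay finite. One might therefore hope that, for uniform data and simple targets, eigenvalues give the learning curve up to constants all the way to $\sigma=0$.

We show that this fails for the NNGP kernel they studied. The starting point is their observation, also made by Basri et al. (2019), that a depth-2 ReLU network without biases has no harmonics of degree $3,5,7,\dots$. Every function it represents is a linear function plus an even function. Subtracting the labels of two nearly antipodal inputs almost cancels the even part, and so measures the linear part very precisely. On the circle, a few such pairs say more about the linear part than mean-field theory attributes to the whole dataset.

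Our contributions, all for uniform inputs, exact labels and fixed dimension, are the following. (1) We prove matching upper and lower bounds on the Poisson-averaged learning curve of every representable harmonic, including at $\sigma=0$. (2) We identify exactly when these curves differ in order from the self-consistent prediction, and obtain isospectral problems with different exponents. (3) We show that for the missing harmonics on the circle, the NNGP error at $\sigma=0$ grows at least linearly with the dataset size.

## 2 Background

The EK replaces the sum over training points by an integral [Sollich & Williams (2005)]. The self-consistent theory also replaces $\sigma^2/\eta$ by an effective ridge shared by all modes [Sollich (2001); Bordelon et al. (2020); Cui et al. (2021); Simon et al. (2023)]. For eigenvalues decaying like $i^{-\alpha}$, it predicts that the noiseless error of a very smooth target saturates at $\eta^{-2\alpha}$. The theory has been proved under concentration assumptions on the features [Cheng & Montanari (2024); Misiakiewicz & Saeed (2024)].

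For kernels in fixed dimension, Jin et al. (2022) and Li et al. (2023) obtained matching power laws when $\sigma^2$ exceeds $\eta^{1-\alpha}$ by a power of $\eta$. Below that scale, the noiseless results we know of for kernel regression on a fixed smooth target and random inputs are upper bounds that lose a logarithm or a small power. For worst-case $L^2$ approximation from random points, a logarithmic loss is unavoidable [Krieg & Sonnleitner (2024)].

Some limits of eigenvalue formulas are known. Sollich & Halees (2002) gave isospectral GPs with different prior-averaged curves. Closest to our work, Tomasini et al. (2022) found incorrect ridgeless exponents in a model with a singular target and an input density that vanishes at the singularity. Here the density is uniform, the target is linear, and the true error falls *below* the predicted saturation rate.

Several of our tools are borrowed. Bump functions at nearest-neighbor scale appear in Rakhlin & Zhai (2019) and Buchholz (2022). Joshi et al. (2024) showed that close pairs can spoil the interpolation of noisy labels. We also use leave-one-out identities, as in Mourtada & Rosasco (2022), and the rate-doubling argument of Schaback (1999).

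## 3 Parity Formulation of GP Learning Curves

Let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^d$, and put $m=d-1\ge1$. The dataset $D=\{x_n\}$ is a Poisson process with intensity $\eta\mu$, and $\langle\cdot\rangle$ averages over it. Unmarked norms and inner products $(\cdot,\cdot)$ of functions are those of $L^2(\mu)$. For a target $g$, the prediction and residual are

$$g_*=\sum_n\alpha_nK(\cdot,x_n),\qquad \alpha=[K(D)+\sigma^2I]^{-1}g(D),\qquad r=g-g_*. \tag{1}$$

We take $g$ to be a unit-norm spherical harmonic of degree $l$, and define

$$\varepsilon_l=\langle(g,r)\rangle,\qquad E_l=\langle\|r\|^2\rangle\ \ge\ \varepsilon_l^2 . \tag{2}$$

For a rotation-invariant kernel, Schur's lemma shows that these depend on $g$ only through $l$. When the eigenvalue $\lambda_l$ is positive, it also gives $\langle g_*\rangle=(1-\varepsilon_l)g$.

With $\cos\theta=x\cdot x'$, the two ReLU kernels are

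$$K_{\rm NNGP}\propto\sin\theta+(\pi-\theta)\cos\theta,\qquad K_{\rm NTK}\propto\sin\theta+2(\pi-\theta)\cos\theta .$$

Their eigenvalues satisfy [Bach (2017); Bietti & Mairal (2019); Cohen et al. (2019)]

$$\lambda_1>0,\qquad \lambda_l=0\ \ (l\ge3\text{ odd}),\qquad \lambda_l\asymp(1+l)^{-m-p}\ \ (l\text{ even}), \tag{3}$$

with $p=3$ for the NNGP and $p=1$ for the NTK. Unless stated otherwise, $K$ is any rotation-invariant kernel obeying (3) with $p\in\{1,3\}$. Constants hidden in $\lesssim$ and $\asymp$ depend on $d$, $K$ and $l$, but never on $\eta$ or $\sigma$.

By (3), $K=a\,x\cdot x'+K^e$, where $a=d\lambda_1$ and $K^e$ is even in each argument. Let $X$ have rows $x_n$. The posterior covariance of the coefficients of the linear part is

$$\Gamma=(a^{-1}I+\mathcal I)^{-1},\qquad \mathcal I=X^T[K^e(D)+\sigma^2I]^{-1}X. \tag{4}$$

For a linear target $g=u\cdot x$, the odd part of $r$ is $a^{-1}(\Gamma u)\cdot x$.

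Now condition on the unordered pairs $\{\pm x_n\}$. This fixes $K^e(D)$, while the signs of the $x_n$ remain independent and uniform. The off-diagonal terms of $\operatorname{tr}\mathcal I$ average to zero, leaving

$$\big\langle\operatorname{tr}\mathcal I\ \big|\ \{\pm x_n\}\big\rangle=\sum_n\frac1{\sigma^2+V^e_n}. \tag{5}$$

Here $V_n^e$ is the posterior variance at $x_n$, under $K^e$, given the other points.

## 4 Close Pairs and the Linear Features

Mean-field theory amounts to replacing each $V_n^e$ in (5) by its typical value. Define

$$h=\eta^{-1/m},\qquad \beta=\min(p,2),\qquad \kappa=\frac{\sigma^2+h^p}{\eta}. \tag{6}$$

The typical spacing is $h$ and the typical variance is $h^p$, so this replacement gives $1/\kappa$.

The following heuristic shows what it misses. A fraction $t^m$ of the points lie within $th$ of another point or its antipode, and their variance is only $h^pt^\beta$. Their contribution is cut off when such points run out, at $t\approx h$, or when $\sigma^2$ takes over. We therefore define an enhancement factor

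$$A=\mathcal A(t_0),\qquad \mathcal A(t)=1+\int_{\min(t,1)}^1u^{m-1-\beta}\,du,\qquad t_0=\max\{h,(\sigma^2/h^p)^{1/\beta}\}. \tag{7}$$

For $t\le1$ there are three cases:

- $\mathcal A(t)=1/t$ if $m=1$ and $\beta=2$.
- $\mathcal A(t)=1+\log(1/t)$ if $m=\beta$.
- $\mathcal A(t)\asymp1$ if $m>\beta$.

App. C proves that the heuristic gives the right scale.

**Proposition 1.** *Assume (3), $\eta\ge1$ and $0\le\sigma\le1$, and put $\gamma=\kappa/A$. Then $\langle\|\Gamma\|^2\rangle\lesssim\gamma^2$. Moreover, for every $\vartheta>0$ there is $c_\vartheta>0$, independent of $\eta$ and $\sigma$, such that $\Gamma\succeq c_\vartheta\gamma I$ with probability at least $1-\vartheta$.*

## 5 Generalization in Bias-Free ReLU Networks

The generalization error also includes the even part of the residual. We bound it from above in App. D and from below in App. E.

**Theorem 2.** *Let $d\ge2$, let $K$ satisfy (3) with $p\in\{1,3\}$, and take uniform Poisson inputs with exact labels. The following hold uniformly over $\eta\ge1$ and $0\le\sigma\le1$.*

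*(a) For even $l$, $\varepsilon_l\asymp\kappa$ and $E_l\asymp\kappa^2$.*

*(b) For $l=1$, $\varepsilon_1\asymp\kappa/A$. If $p=3$, then $E_1\asymp\kappa^2/A$. If $K=K_{\rm NTK}$, then $E_1\asymp\kappa^2/A^2$.*

*(c) For odd $l\ge3$ and $p=3$, $E_l\gtrsim A$.*

At $\sigma=0$ and $\eta\ge2$, the errors have the following orders.

| Kernel | $d$ | Even harmonic | Linear target |
|---|---|---|---|
| NNGP | $2$ | $\eta^{-8}$ | $\eta^{-9}$ |
| NNGP | $3$ | $\eta^{-5}$ | $\eta^{-5}/\log\eta$ |
| NNGP | $\ge4$ | $\eta^{-2(d+2)/(d-1)}$ | same |
| NTK | $2$ | $\eta^{-4}$ | $\eta^{-4}/\log^2\eta$ |
| NTK | $\ge3$ | $\eta^{-2d/(d-1)}$ | same |

For the NNGP on the circle, $A=\max\{1,\min(\eta,\sigma^{-1}\eta^{-3/2})\}$, and therefore

$$E_1\asymp\eta^{-9}+\sigma\,\eta^{-13/2}+\sigma^4\eta^{-2}. \tag{8}$$

At a fixed small $\sigma$ the curve passes through three power laws, with crossovers at $\eta\asymp\sigma^{-2/5}$ and $\eta\asymp\sigma^{-2/3}$. In the first regime the squared bias $\varepsilon_1^2$ has order $\eta^{-10}$, so almost all of the error is dataset-to-dataset variance.

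The same pairs harm the missing harmonics. By (c), the NNGP error for the target $\cos3\theta$ on the circle is at least of order $\eta$ when $\sigma=0$. For $\sigma>0$ it reaches at least order $\sigma^{-2/5}$. Inverted learning curves, which Cohen et al. (2019) observed at small $\eta$, can thus rise arbitrarily high.

## 6 Limits of Eigenvalue-Based Predictions

**Range of the EK.** For $\lambda_l>0$ and $0<\sigma\le1$, the EK error has order $\sigma^4/\eta^2$. Since $A^2\lesssim1+h^p/\sigma^2$, Theorem 2 places the ratio of the true error to the EK error between constant multiples of $1+h^p/\sigma^2$ and its square, for both ReLU kernels. So the EK is right up to constants exactly when $\eta\gtrsim\sigma^{-2m/p}$. This is also the range where the expansion parameter of Cohen et al. (2019),

$$\frac1{\sigma^2}\sum_i\Big(\frac1{\lambda_i}+\frac\eta{\sigma^2}\Big)^{-1}\asymp\Big(\frac{h^p}{\sigma^2}\Big)^{m/(m+p)},$$

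is bounded. Sums over $i$ count eigenvalues with multiplicity.

**The self-consistent theory.** This theory sets $L_i=\lambda_i/(\lambda_i+\kappa_*)$, solves $\eta=\sigma^2/\kappa_*+\sum_iL_i$, and predicts the error

$$\frac{(1-L_l)^2}{1-\eta^{-1}\sum_iL_i^2}.$$

By (3), both $\sum_iL_i$ and $\sum_iL_i(1-L_i)$ have order $\kappa_*^{-m/(m+p)}$. Hence $\kappa_*\asymp\kappa$, and the denominator has order one. The predicted error has order $\kappa^2$ when $\lambda_l>0$, and order one otherwise.

Among representable harmonics of the two ReLU kernels, this prediction fails by an unbounded factor in exactly three cases. These are linear targets with the NNGP for $d=2$ or $3$, and with the NTK for $d=2$. On the circle even the order of learning is wrong: the NNGP has $\lambda_0/\lambda_1=16/\pi^2>1$, yet $E_1/E_0\asymp1/\eta$ at $\sigma=0$.

No other formula using the same information can repair this.

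**Corollary 3.** *On the uniform circle at $\sigma=0$, there are two rotation-invariant kernels, each with a harmonic target, that have identical eigenvalues and target coefficients but errors of order $\eta^{-9}$ and $\eta^{-8}$. Any prediction based only on those data and $\eta$ is off by a factor $\gtrsim\sqrt\eta$ on one of them.*

*Proof.* Take the NNGP with a degree-1 target. For the second problem, exchange $\lambda_1$ and $\lambda_2$, which both have multiplicity two, and take a degree-2 target. Both kernels satisfy (3) with $p=3$, so Theorem 2 applies. ∎

## 7 Discussion and Outlook

For even harmonics, eigenvalues give the right order of the learning curve all the way to interpolation. For linear targets, the relevant quantity is the sum of inverse posterior variances in (5). Rare terms dominate this sum at or below the critical dimension $m=\beta$. A theory valid at small $\sigma$ must therefore track the distribution of the posterior variance as well as its mean.

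Our constants depend on $d$, and the results do not conflict with the experiments of Cohen et al. (2019) at $d=50$. We treat Poisson averages only, and for the missing harmonics we prove only a lower bound. Sharp constants remain open, as do kernels whose nonlinear part is invariant under a larger finite group than $\{\pm1\}$.

## A Notation and Standard Facts

Distances are geodesic, $B(x,\rho)$ is an open ball, and $\pm D=D\cup(-D)$. Put $\delta(x)=\min\{1,\operatorname{dist}(x,\pm D)\}$. Let $\delta_n$ be the same quantity at $x_n$, computed without $x_n$.

We may assume that $\eta$ exceeds any fixed constant. For bounded $\eta$ we have $\kappa\asymp A\asymp1$, the empty dataset gives the lower bounds in Theorem 2, and $\|r\|_K\le\|g\|_K$ and $\|\Gamma\|\le a$ give the upper bounds. App. C.1 holds for every $\eta\ge1$.

The three cases following (7) give

$$\mathcal A(bt)\gtrsim b^{-\beta/2}\mathcal A(t)\quad(b\ge1),\qquad\quad \sigma^2+\gamma\lesssim h^pt_0^\beta\quad\text{if }\sigma^2\le h^p. \tag{9}$$

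The second inequality uses $A\gtrsim t_0^{m-\beta}$ and $h\le t_0$.

**Sobolev norms.** Put $s=(m+p)/2$. By (3), the RKHS of $K$ is the orthogonal sum of the linear functions and the even functions in $H^s$, with an equivalent norm. Sobolev embedding gives $\|f\|_{C^{p/2}}\lesssim\|f\|_K$.

A *bump* of radius $\rho\le1$ at $x$ is a smooth even function supported in $B(x,\rho)\cup B(-x,\rho)$, whose derivatives of order $j\le2s$ are $O(\rho^{-j})$. For bumps $\varphi_n$ of radii $\rho_n$ with bounded overlap,

$$\Big\|\sum_nc_n\varphi_n\Big\|_{H^j}^2\lesssim\sum_nc_n^2\rho_n^{m-2j},\qquad j=0,\ s,\ 2s. \tag{10}$$

This is immediate for the integers $0$ and $2s$, and follows for $s$ by interpolation.

We use two kinds of bump. A *plain* bump is a rescaled, fixed, nonnegative profile equal to $1$ at $x$. Given $x'\in B(x,\rho)$ with $x'\ne x$, a *tilted* bump is the even extension of a plain bump near $x$ multiplied by

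$$y\mapsto\frac{(y-x')\cdot(x-x')}{\rho\,|x-x'|}.$$

It vanishes at $x'$, and its value at $x$ has order $\operatorname{dist}(x,x')/\rho$. Plain bumps show that $K^e(D)$ is almost surely invertible, so $\sigma=0$ is allowed.

**GP identities.** Let $Q(f)=\|f\|_K^2+\sigma^{-2}\sum_nf(x_n)^2$. At $\sigma=0$, every such penalty is read as a constraint. Write $C_D$ and $V_D$ for the posterior covariance and variance. Gaussian conditioning gives

$$V_D(x)=\sup_{Q(f)\le1}f(x)^2,\qquad \alpha_x(D\cup x)=\frac{r_D(x)}{\sigma^2+V_D(x)}, \tag{11}$$

$$r_D=r_{D\cup Z}+\sum_{z\in Z}C_D(\cdot,z)\,\alpha_z(D\cup Z). \tag{12}$$

If $\lambda_l>0$, put $F=(g,r)_K=(g,r)/\lambda_l$. Since $r(x_n)=\sigma^2\alpha_n$, the residual represents the functional $(g,\cdot)_K$ in the inner product of $Q$. Thus

$$F=Q(r)=\|r\|_K^2+\sigma^2\sum_n\alpha_n^2=\sup_f\frac{(g,f)_K^2}{Q(f)}. \tag{13}$$

**Mecke's formula** [Last & Penrose (2017)]. For $\Phi\ge0$, with the sum running over $k$-tuples $Z$ of distinct points of $D$,

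$$\Big\langle\sum_Z\Phi(Z,D)\Big\rangle=\eta^k\int\langle\Phi(Z,D\cup Z)\rangle\,d\mu^k(Z).$$

## B The Posterior Variance

Call $B(x,\rho)$, with $\rho\le1$, *covered* if $\rho\ge1/2$ or if every point of its closure lies within $\rho/10$ of $\pm D$. In either case $\delta(x)\le2\rho$.

**Lemma 4.** *If $B(x,\rho)$ is covered, then*

$$V_D(x)\lesssim\sigma^2+\|\Gamma\|+\delta(x)^\beta\rho^{p-\beta},\qquad \sup_{B(x,\rho)}V_D\lesssim\sigma^2+\|\Gamma\|+\rho^p .$$

*Proof.* Let $Q(f)\le1$, and let $v$ be the coefficient vector of the linear part of $f$. Minimizing over the even part gives $v^T\Gamma^{-1}v\le1$. Since $f(-x_n)=f(x_n)-2v\cdot x_n$, we have

$$|f|\le\sigma':=\sigma+2\|\Gamma\|^{1/2}\quad\text{on }\pm D.$$

If $p=1$ or $\rho\ge1/2$, both claims follow from (11) and $\|f\|_{C^{p/2}}\lesssim1$.

Otherwise, in normal coordinates at $x$, we have $f(y)=f(0)+\xi\cdot y+O(|y|^{3/2})$. Comparing points of $\pm D$ near $0$ and near $\rho\xi/|\xi|$ gives $\rho|\xi|\lesssim\sigma'+\rho^{3/2}$. The point nearest to $x$ then gives $|f(x)|\lesssim\sigma'+\delta(x)\rho^{1/2}$. Hence $|f|\lesssim\sigma'+\rho^{3/2}$ on the ball. ∎

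**Lemma 5.** *Fix $x$, and write the posterior variance at $x$ under $K^e$ as $h^pT^\beta$. Then $\Pr(T\le t)\lesssim t^m$ for all $t>0$.*

*Proof.* Let $hu_1\le hu_2$ be the distances from $x$ to the two nearest pairs $\{\pm x_n\}$, each capped at $h$.

For $p=1$, insert a plain bump of radius $hu_1$ in (11). By (10), $T\gtrsim u_1$. Also $\Pr(u_1\le t)\lesssim t^m$.

For $p=3$, use a tilted bump of radius $hu_2$ that vanishes at the nearest point, or a plain bump if $u_1=1$. This gives $T^2\gtrsim u_1^2u_2$. For $t<1$, separating the cases $u_2=1$ and $u_2<1$ and using Mecke's formula gives

$$\Pr(u_1\sqrt{u_2}\le t)\lesssim t^m+\int_0^1u^{m-1}(t/\sqrt u)^m\,du\lesssim t^m.\qquad∎$$

## C Proof of Proposition 1

### C.1 The information is not too large

Write $V_n^e=h^pT_n^\beta$ and fix $0<\vartheta<1$. By Lemma 5 and Mecke's formula, the probability that some $T_n<\vartheta h$ is $O(\eta\vartheta^mh^m)=O(\vartheta)$. This event depends only on the pairs $\{\pm x_n\}$. Outside it, the right side of (5) is at most $\vartheta^{-\beta}$ times

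$$h^{-p}\sum_n\max(T_n,t_0)^{-\beta}.$$

If $\sigma^2\ge h^p$, this expression has mean at most $\eta/\sigma^2\lesssim1/\gamma$. Otherwise its mean is at most

$$\eta h^{-p}\Big(1+\beta\int_{t_0}^1t^{-\beta-1}\Pr(T\le t)\,dt\Big)\lesssim\eta h^{-p}A\lesssim1/\gamma .$$

By Markov's inequality, $\operatorname{tr}\mathcal I\le\vartheta^{-\beta-1}/\gamma$ with probability $1-O(\vartheta)$. Since $\gamma\le2$, Eq. (4) gives the second claim of the proposition.

### C.2 The information is not too small

For a unit vector $v$,

$$v^T\mathcal Iv=\min_{f\text{ even}}\Big\{\|f\|_K^2+\sigma^{-2}\sum_n(f(x_n)-v\cdot x_n)^2\Big\}. \tag{14}$$

Fix a small coordinate cube around each of the $d$ standard basis vectors. After possibly changing the sign of $v$, we have $v\cdot x\ge c_0:=1/(2\sqrt d)$ on one of these cubes. Divide that cube into $\asymp\eta$ cubic cells $U$ of side $\asymp h$.

Let $e_U$ be the squared $H^s(U)$ seminorm of $f$, plus the data terms of (14) that come from $U\cup(-U)$. Squared Sobolev–Slobodeckij seminorms are superadditive, so the objective in (14) is $\gtrsim\sum_Ue_U$.

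Rescale $U$ to the unit cube and divide it into $L^m$ equal subcubes, where $L$ is a large constant. If each subcube meets $D$, let $T_U$ be the rescaled distance between $D\cap U$ and $(-D)\cap U$. Otherwise put $T_U=\infty$. The $T_U$ are independent. Since $D\cap U$ and $(-D)\cap U$ are also independent, $\Pr(T_U\le t)\gtrsim t^m$ for $t\le1$.

**Claim.** There are constants $c,t_*>0$ such that $T_U=t\le t_*$ implies $e_U\ge c/(\sigma^2+h^pt^\beta)$.

Suppose not. Then $f$ fits the labels in $U\cup(-U)$ within $\sqrt c$. After rescaling, its $H^s$ seminorm is $O(\sqrt c\,t^{-\beta/2})$.

By the Bramble–Hilbert lemma [Dupont & Scott (1980)], $f$ is a polynomial of degree less than $s$ plus a remainder whose $H^s$ norm is bounded by a multiple of that seminorm. By Sobolev embedding, the remainder has sup norm and Hölder-$\beta/2$ constant $O(\sqrt c\,t^{-\beta/2})$.

The polynomial is therefore $O(1+\sqrt c\,t^{-\beta/2})$ at a point of every subcube. For large $L$, Markov's polynomial inequality extends this bound to the polynomial and its gradient on the whole cube. At the two points that realize $T_U$, the values of $f$ thus differ by $O(t^{\beta/2}+\sqrt c)$.

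But $f$ is even, and the two labels have opposite signs. The values must differ by at least $2c_0-2\sqrt c$. This is a contradiction for small $c$ and $t_*$, which proves the claim.

It follows that $\|\Gamma\|\lesssim\max(1+S)^{-1}$, where the maximum is over the $d$ cubes and

$$S=\sum_U\frac{\mathbf 1\{T_U\le t_*\}}{\sigma^2+h^pT_U^\beta}.$$

Independence and $1-e^{-y}\ge\frac12\min(1,y)$ give $\langle e^{-uS}\rangle\le e^{-c\Psi(u)}$, with a new constant $c$ and

$$\Psi(u)=\eta\int_0^1\min\Big\{1,\frac u{\sigma^2+h^pt^\beta}\Big\}t^{m-1}\,dt .$$

Extending the integral from $t_*$ to $1$ costs only a constant factor, because the minimum decreases in $t$.

For $b\ge1$, bounding the minimum by its value at $t=1$ gives $\Psi(b\gamma)\gtrsim\min\{\eta,b/A\}$. If $\sigma^2\ge h^p$, then $A=1$. Otherwise (9) shows that the range $t\ge b^{1/\beta}t_0$ contributes $\gtrsim(b/A)\,(\mathcal A(b^{1/\beta}t_0)-1)$. In both cases,

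$$\Psi(b\gamma)\gtrsim\min\{\eta,\ b\,\mathcal A(b^{1/\beta}t_0)/A\}\gtrsim\min\{\eta,\sqrt b\}.$$

Consequently,

$$\langle(1+S)^{-2}\rangle=\int_0^\infty ue^{-u}\langle e^{-uS}\rangle\,du\lesssim\gamma^2+e^{-c\eta}\lesssim\gamma^2,$$

because $\gamma$ is at least a fixed negative power of $\eta$. ∎

By the formula following (4), $\varepsilon_1=\langle\operatorname{tr}\Gamma\rangle/(ad)$. Hence $\varepsilon_1\asymp\gamma$ and $E_1\gtrsim\gamma^2$.

## D Upper Bounds on the Error

In this appendix $l$ is even or equal to $1$. Define

$$w_{x_n}(D)=(\sigma^2+\delta_n^p)\,\alpha_n^2,\qquad W=\sum_nw_{x_n}(D).$$

### D.1 Bounding the coefficients

Take plain bumps $\varphi_n$ of radius $\delta_n/2$ at $x_n$. Their supports are disjoint. Put $\varphi=\sum_n\delta_n^p\alpha_n\varphi_n$ and $J=\sum_n\delta_n^p\alpha_n^2$. By (10), $\|\varphi\|_K^2\lesssim J$. Also

$$J=(g_*,\varphi)_K=(g,\varphi)/\lambda_l-(r,\varphi)_K .$$

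By (13), the last term is $O(\sqrt{FJ})$. The first term vanishes for $l=1$, by parity. For even $l$ it is $O(\sum_n\delta_n^{p+m}|\alpha_n|)$, which is $O\big((J\sum_n\delta_n^{2m+p})^{1/2}\big)$.

Since $\Pr(\delta(x)>th)\le e^{-ct^m}$, Mecke's formula gives $\langle\sum_n\delta_n^{2m+p}\rangle\lesssim h^{m+p}\le\kappa$. Adding $\sigma^2\sum_n\alpha_n^2\le F$, we obtain

$$\langle W\rangle\lesssim\langle F\rangle+\kappa\,\mathbf 1\{l\text{ even}\}. \tag{15}$$

### D.2 Filling the holes

Bounding the error through the largest hole in the dataset would lose a logarithm and hide the effect at $d=3$. We instead add points to each hole and use Mecke's formula.

**Lemma 6.** $E_l\lesssim\kappa\langle W\rangle+\langle\|\Gamma\|F\rangle$.

*Proof.* Let $\rho(x)$ be the smallest radius $2^jh$, $j\ge0$, for which $B(x,2^jh)$ is covered. Call $x$ *regular* if

$$\|\Gamma\|\le\sigma^2+\delta(x)^\beta\rho(x)^{p-\beta}.$$

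At any other point, Lemma 4, (11) and (13) give $r(x)^2\le V_D(x)F\lesssim\|\Gamma\|F$. It remains to bound

$$X_j=\eta\Big\langle\int\mathbf 1\{x\text{ regular},\ \rho(x)=2^jh\}\,r(x)^2\,d\mu(x)\Big\rangle .$$

Fix $j$, and write $\rho=2^jh$ and $\delta=\delta(x)$. Since $2\beta\ge p$ and $\delta\le2\rho$, Lemma 4 gives, at the points counted in $X_j$,

$$(\sigma^2+V_D(x))^2\lesssim(\sigma^2+\rho^p)(\sigma^2+\delta^p),\qquad \sup_{B(x,\rho)}V_D\lesssim\sigma^2+\rho^p . \tag{16}$$

For $j=0$, Eq. (11) then gives $r_D(x)^2\lesssim(\sigma^2+h^p)\,w_x(D\cup x)$. By Mecke's formula, $X_0\lesssim(\sigma^2+h^p)\langle W\rangle$.

For $j\ge1$, the ball $B(x,\rho/2)$ is not covered. So $B(x,\rho)$ contains a ball of radius $\rho/20$ that is free of $\pm D$.

Call a data point *isolated* if its $\delta_n$ is at least $c'\rho$. Call a 5-tuple $Z$ in $B(x,\rho)$ *admissible* if all its points are isolated in $D\cup Z\cup x$. For a small constant $c'$, the admissible tuples have $\mu^5$-measure $\gtrsim\rho^{5m}$. To see this, choose the five points successively in the inner half of the empty ball, staying $c'\rho$ away from $\pm x$ and from the earlier choices and their antipodes.

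For admissible $Z$, apply (12) and then (11). Use (16), $V_{D\cup Z}\le V_D$, and $C_D(x,z)^2\le V_D(x)V_D(z)$. Adding $Z$ reduces $\delta(x)$ by at most a constant factor. We find

$$r_D(x)^2\lesssim(\sigma^2+\rho^p)\Big[w_x(D\cup Z\cup x)+\sum_{z\in Z}w_z(D\cup Z)\Big]. \tag{17}$$

Integrate (17) against $\eta^6\,d\mu(x)\,d\mu^5(Z)$, over the points $x$ counted in $X_j$ and the admissible $Z$, and average over $D$. With $M=\eta\rho^m=2^{jm}$, the left side is $\gtrsim M^5X_j$.

On the right, note that a ball of radius $2\rho$ contains only $O(1)$ isolated points.

- For the first term, apply Mecke's formula to $(x,Z)$. Each $x$ occurs with $O(1)$ tuples, so this term gives $O(\langle W\rangle)$.
- For the second term, first integrate $x$ over a ball of radius $\rho$, which costs $O(M)$. Then apply Mecke's formula to $Z$. Each point belongs to $O(1)$ tuples, so this term gives $O(M\langle W\rangle)$.

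Thus

$$X_j\lesssim2^{-4jm}(\sigma^2+2^{jp}h^p)\langle W\rangle .$$

Since $p<4m$, summing over $j$ and dividing by $\eta$ proves the lemma. ∎

For $l=1$ we have $F\lesssim\|\Gamma\|$. Lemma 6, (15) and Proposition 1 give

$$E_1\lesssim\kappa\gamma+\gamma^2\lesssim\kappa^2/A. \tag{18}$$

For even $l$ we have $F\lesssim\|r\|$. The same results and Cauchy–Schwarz give $E_l\lesssim\kappa\sqrt{E_l}+\kappa^2$. Since $E_l$ is finite, it follows that $E_l\lesssim\kappa^2$ and $\varepsilon_l\lesssim\kappa$.

### D.3 The NTK on the circle

For the NTK we need $E_1\lesssim\gamma^2$. This follows from (18) unless $A$ is large. In that case $m=1$, $\sigma^2\le h$, and $h$ is small.

On the circle, direct integration gives $\lambda_l\propto(l^2+3)/(l^2-1)^2$ for even $l$. So $1/\lambda_l=c(l^2+1)+O(1)$. For even functions this means

$$(f,\varphi)_K=(f,\varphi)_0+(f,R\varphi),\qquad \|f\|_0^2=c\int(f'^2+f^2)\,d\mu,$$

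with $R$ bounded on $L^2$.

Write $r=v\cdot x-f$ with $f$ even. Then $|v|\lesssim\|\Gamma\|$, and $f$ is the minimizer in (14) for this $v$. Let $f_0$ be the minimizer when $\|\cdot\|_0$ replaces $\|\cdot\|_K$. Clipping to $[-|v|,|v|]$ cannot increase that objective, so $|f_0|\le|v|$.

Put $e=f-f_0$, test both optimality conditions on $e$, and subtract:

$$\|e\|_0^2+\sigma^{-2}\sum_ne(x_n)^2=-(f,Re)\lesssim\|f\|\,\|e\|.$$

Let $\Delta$ be the largest gap in $D$. Integrating $e'$ from the nearest data point shows that $\|e\|_\infty^2$ is at most $O(\sigma^2+\Delta)$ times the left side. Hence $\|e\|\lesssim(\sigma^2+\Delta)\|f\|$.

Outside an event of probability $O(e^{-c\eta})$, the gap $\Delta$ is small enough that $\|e\|\le\|f\|/2$, and then $\|f\|\le2|v|$. On the exceptional event we use $\|r\|\lesssim1$. Therefore $E_1\lesssim\langle\|\Gamma\|^2\rangle+e^{-c\eta}\lesssim\gamma^2$.

## E Lower Bounds on the Error

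### E.1 Even targets

By (13) and Cauchy–Schwarz, $\langle F\rangle\ge\langle(g,f)_K\rangle^2/\langle Q(f)\rangle$ for any data-dependent $f$. When $\sigma>0$, taking $f=g$ gives $\varepsilon_l\gtrsim\sigma^2/\eta$.

Next, place $\asymp\eta$ disjoint plain bumps of radius $h$ in a region where $g$ has one sign and is bounded away from zero. Let $f$ be the sum of those whose supports contain no data. Each is kept with probability $\gtrsim1$, so $|\langle(g,f)_K\rangle|\gtrsim1$. By (10), $Q(f)\lesssim\eta h^{-p}$, and so $\varepsilon_l\gtrsim h^p/\eta$.

Together these bounds give $\varepsilon_l\gtrsim\kappa$. With (2) and App. D, part (a) follows.

### E.2 Odd targets with $p=3$

We already know that $E_1\gtrsim\gamma^2$. For odd $l\ge3$ we have $E_l\ge1$, because $g_*$ is orthogonal to $g$. We may therefore assume that $A$ is large. Then $m\le2$, $\sigma^2\le h^3$, and $h\le t_0$ are both small.

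**Close pairs force an even residual.** Call $x_n$ *paired* if $B(x_n,h)$ contains exactly one point of $\pm(D\setminus x_n)$. For such $n$, let $\varphi_n$ be the tilted bump of radius $h$ at $x_n$ that vanishes at that point. It vanishes at every other data point, and $\varphi_n(x_n)\asymp\delta_n/h$. These bumps have bounded overlap, because a ball of radius $h/2$ containing a paired point contains at most two points of $\pm D$.

Put $c_n=\alpha_n\varphi_n(x_n)$ and $\varphi=\sum c_n\varphi_n$, summing over paired points. Since $g$ is odd, the even part of $g_*$ has norm at most $\|r\|$. By (3) and (10),

$$\sum c_n^2=(g_*,\varphi)_K\lesssim\|r\|\,\|\varphi\|_{H^{2s}}\lesssim\|r\|\Big(h^{-m-6}\sum c_n^2\Big)^{1/2}.$$

Thus $\|r\|^2\gtrsim h^{m+4}\sum_{\rm paired}\delta_n^2\alpha_n^2$. Let $\mathcal P$ be the set of $x$ for which $B(x,h)$ contains exactly one point of $\pm D$. Mecke's formula and (11) give

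$$E_l\gtrsim h^4\Big\langle\int_{\mathcal P}\frac{\delta(x)^2\,r(x)^2}{(\sigma^2+V_D(x))^2}\,d\mu\Big\rangle .$$

Define the even weight

$$\omega(x)=\frac{h^2}{\delta(x)^2}\,\mathbf 1\{x\in\mathcal P,\ \delta(x)\ge t_0h,\ B(x,20h)\text{ covered}\}.$$

Fix a constant $b$. If $\omega(x)>0$ and $\|\Gamma\|\le b\gamma$, then Lemma 4 and (9) give $\sigma^2+V_D(x)\lesssim\delta(x)^2h$. Since $\omega$ is even, the cross term between the even and odd parts of $r$ integrates to zero. Hence, with a constant depending on $b$,

$$E_l\gtrsim\Big\langle\mathbf 1\{\|\Gamma\|\le b\gamma\}\int\omega\,r_{\rm odd}^2\,d\mu\Big\rangle . \tag{19}$$

**The weight has mass of order $A$.** With probability $\gtrsim1$, the points of $\pm D$ outside $B(\pm x,h)$ already cover $B(x,20h)$. This event is independent of the points inside. Therefore

$$\langle\omega(x)\rangle\asymp\int_{t_0}^1t^{m-3}\,dt\asymp A,\qquad \langle\omega(x)^2\rangle\lesssim t_0^{m-4}.$$

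The function $r_{\rm odd}$ lies in the finite-dimensional space $\mathcal Y$ spanned by $g$ and the linear functions. Choose points whose evaluations form a basis of the dual of $\mathcal Y$; no two of them are antipodal. Take small fixed caps $P_i$ around these points. Then every $y\in\mathcal Y$ satisfies $|y|\gtrsim\|y\|$ throughout at least one cap.

Put $Z_i=\int_{P_i}\omega\,d\mu$. The value $\omega(x)$ depends only on $\pm D$ within distance $22h$ of $x$. For small $h$ the $Z_i$ are therefore independent, and

$$\langle Z_i\rangle\asymp A,\qquad \operatorname{Var}Z_i\lesssim h^mt_0^{m-4}\le t_0^{2m-4}\lesssim A^2 .$$

By the Paley–Zygmund inequality, there is a constant $c_1>0$ such that, with probability at least $c_1$, all $Z_i\gtrsim A$. On this event, $\int\omega y^2\,d\mu\gtrsim A\|y\|^2$ for every $y\in\mathcal Y$.

**Conclusion.** By Proposition 1 and Markov's inequality, we can choose $b$ so that $b^{-1}\gamma I\preceq\Gamma\preceq b\gamma I$ with probability at least $1-c_1/2$. Both events then hold with probability at least $c_1/2$. On their intersection, $\|r_{\rm odd}\|\gtrsim\gamma$ for $l=1$, and $\|r_{\rm odd}\|\ge1$ for odd $l\ge3$. Eq. (19) gives

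$$E_1\gtrsim A\gamma^2=\kappa^2/A,\qquad E_l\gtrsim A\quad(l\ge3\text{ odd}).$$

Together with Apps. C and D, this proves parts (b) and (c) of Theorem 2. ∎
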